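# On calm multifunctions and the Aubin property up to finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion, Jourani, and Outrata proved that, in finite dimensions, the intersection of a closed-graph multifunction with a Clarke regular, semismooth set is calm when a coderivative avoids the boundary of the normal cone. We show that their assumptions give more: the intersection has the Aubin property once the reference solution is added to each of its values. This is the simplest case of two equivalences valid for all closed-graph multifunctions in finite dimensions. First, calmness holds at all graph points near the reference point, and survives small Lipschitz perturbations, if and only if the union with some finite-valued Lipschitz multifunction has the Aubin property. A limiting primal-dual condition characterizes this situation and gives the best constant. Second, calmness holds near the reference point with bounded modulus if and only if the Aubin property can be achieved by adding finitely many points to each value.

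**Key words.** calmness, Aubin property, directional normal cone, Lipschitz extension, constraint systems

**AMS subject classifications.** 49J53, 49J52, 90C31, 26E25

## 1. Introduction

Error bounds, multiplier rules, and the calculus of normal cones all depend on Lipschitz estimates for multifunctions. A multifunction $M:\mathbb R^p\rightrightarrows\mathbb R^k$ has the *Aubin property* around $\bar z=(\bar y,\bar x)\in\operatorname{Gph}M$ if there are $\ell>0$ and neighborhoods $\mathcal V$ of $\bar y$ and $\mathcal U$ of $\bar x$ such that

$$d(x,M(y'))\le \ell\|y-y'\|\qquad\forall y,y'\in\mathcal V,\ \forall x\in M(y)\cap\mathcal U. \tag{1.1}$$

It is *calm* at $\bar z$ if this is required only for $y'=\bar y$. The first property passes to nearby points and nearby data. The second, in general, does not.

Building on [12], Henrion, Jourani, and Outrata studied

$$M(y)=S(y)\cap C, \tag{1.2}$$

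where $S$ has closed graph and $C$ is closed. Their main result [11, Theorem 3.2] states that $M$ is calm at $\bar z$ if $C$ is Clarke regular and semismooth at $\bar x$ and

$$x^*\in D^*S^{-1}(\bar x,\bar y)(y^*)\cap-\operatorname{bd}N_C(\bar x)\ \Longrightarrow\ (y^*,x^*)=0. \tag{1.3}$$

Later work weakened the hypothesis. Gfrerer [7, 8] proved calmness of any closed-graph $M$ under the directional condition

$$(y^*,0)\in N_{\operatorname{Gph}M}(\bar z;(0,u)),\quad u\ne0\ \Longrightarrow\ y^*=0; \tag{1.4}$$

see also [9]. Further criteria use outer coderivatives and slopes [14, 15] or directional quasi-normality [1, 2]. Condition (1.4) is also necessary for calmness at $\bar z$ to survive small Lipschitz perturbations [7, 4], so no weaker hypothesis with this robustness exists.

We improve the conclusion instead. Under (1.3) and the same assumptions on $C$, the mapping $y\mapsto M(y)\cup\{\bar x\}$ has the Aubin property (Corollary 3.5). This estimate involves two free parameters and implies calmness at every nearby graph point, which (1.4) does not (Example 3.7).

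The general results need only a closed graph. Theorem 3.2 gives a necessary and sufficient condition, and the best constant, for the existence of a finite-valued Lipschitz multifunction $E$ such that $M\cup E$ has the Aubin property. Theorem 3.4 gives a sufficient condition in terms of $S$ and $C$ separately, with no regularity or semismoothness. For sets $C$ as in [11] it is strictly weaker than (1.3). Theorem 3.9 drops robustness and characterizes calmness with locally bounded modulus, a property introduced for inverse mappings in [10]. Theorems 3.2 and 3.9 allow any set $Y$ of nominal parameters. In particular, $Y=\{\bar y\}$ recovers Gfrerer's criterion.

The equivalence between our primal-dual condition and robust calmness is essentially the result of [7, 4] applied at each nearby point. Taking outer limits of derivatives follows Gfrerer and Outrata [10], who characterized isolated calmness on a neighborhood in this way. Estimates that hold up to the boundary of a region of regularity appear in Ioffe's work [13]. The new parts are the characterizations through finite enlargements and the two extension results behind them. Their proofs adapt Whitney's construction [19] and the classical splitting of a pointwise Lipschitz function into Lipschitz pieces [6, 3.1.8].

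Section 2 collects the tools, section 3 contains the main results, and section 4 treats equations, connected values, and semialgebraic data.

## 2. Notation and basic concepts

All norms are Euclidean, $B(x,r)$ is a closed ball, and $\mathbb B$ is the closed unit ball. We put $d(x,\emptyset)=\inf\emptyset=\infty$. The infima of the constants in the definitions of the Aubin property and of calmness are $\operatorname{lip}M(\bar z)$ and $\operatorname{clm}M(\bar z)$. The former is upper semicontinuous on the graph.

Unions and inclusions of multifunctions are taken pointwise. We call $E$ *$\ell$-Lipschitz* if its values are nonempty and compact and $E(y')\subseteq E(y)+\ell\|y'-y\|\mathbb B$ for all $y,y'$. We shall use the following immediate fact:

$$M\subseteq Z,\quad x\in M(y),\quad M(y)=Z(y)\text{ near }x\ \Longrightarrow\ \operatorname{clm}M(y,x)\le\operatorname{lip}Z(y,x). \tag{2.1}$$

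For a closed set $A$, let $\hat N_A$ and $N_A$ be the Fréchet and limiting normal cones, taken to be empty outside $A$. As usual, $x^*\in D^*S^{-1}(x,y)(y^*)$ means $(-y^*,x^*)\in N_{\operatorname{Gph}S}(y,x)$. The directional normal cone is

$$N_A(a;\zeta)=\operatorname*{Limsup}_{t\downarrow0,\ \zeta'\to\zeta}\hat N_A(a+t\zeta').$$

DEFINITION 2.1. *For $a,\bar a\in A$ put*

$$\Pi_A(a)=\{(\zeta,\zeta^*)\mid\zeta^*\in N_A(a;\zeta)\},\qquad \Pi^\sharp_A(\bar a)=\operatorname*{Limsup}_{A\ni a\to\bar a}\Pi_A(a).$$

*For $\bar z=(\bar y,\bar x)\in\operatorname{Gph}M$ and a set $Y\ni\bar y$, let $\Pi^Y_M(\bar z)$ be the outer limit of $\Pi_{\operatorname{Gph}M}(y,x)$ as $(y,x)\to\bar z$ in $\operatorname{Gph}M$ with $y\in Y$. Constant sequences are allowed.*

Up to signs and the order of variables, $\Pi_{\operatorname{Gph}M}$ is the graph of the primal-dual derivative of [4]. We write its elements as $(v,u,y^*,x^*)$, where $(v,u)$ is the direction and $(y^*,x^*)$ the normal. All three sets are closed, and direction and normal can be scaled by independent positive factors.

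For $h:\mathbb R^k\to\mathbb R^p$ define the perturbed mapping

$$M_h(y)=\{x\mid x\in M(y-h(x))\},$$

so that $M_h^{-1}=M^{-1}+h$. We need four known results. In the first three, $M$ has closed graph and $z=(y,x)\in\operatorname{Gph}M$.

**(F1)** [18, Theorem 9.40]. One has $\operatorname{lip}M(z)\le\ell$ if and only if $\|y^*\|\le\ell\|x^*\|$ for all $(y^*,x^*)\in N_{\operatorname{Gph}M}(z)$.

**(F2)** [5, Theorem 5E.1]. If $\operatorname{lip}M(z)\le\ell$, $h$ is $\gamma$-Lipschitz, and $\gamma\ell<1$, then $\operatorname{lip}M_h(y+h(x),x)\le\ell/(1-\gamma\ell)$.

**(F3)** [4, Theorem 3.2]. Let $(v,u,y^*,x^*)\in\Pi_{\operatorname{Gph}M}(z)$ with $\|u\|=\|y^*\|=1$ and $\|v\|+\|x^*\|<\gamma$. Then there is a $\gamma$-Lipschitz $h$ with $h(x)=0$ such that $M_h$ is not calm at $z$. (The function in [4] is Lipschitz near $x$; compose it with the projection onto a small ball.)

**(F4)** [11, Proposition 3.1]. Let $C$ be Clarke regular at $\bar x$ and semismooth there in the sense of [11, Definition 2.2]. If $x_n\to\bar x$ in $C\setminus\{\bar x\}$ and $N_C(x_n)\ni\xi_n\to\xi$, then $\xi\in\operatorname{bd}N_C(\bar x)$.

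## 3. Characterizations of calmness

The first result extends a mapping that is isolatedly calm at each point to a Lipschitz one. It keeps the values finite and almost preserves the constant.

PROPOSITION 3.1. *Let $\Gamma\subseteq\mathbb R^p\times\mathbb R^k$ be compact, $Y\subseteq\mathbb R^p$, and $\ell>L>0$. Suppose that each $z=(y,x)\in\Gamma$ with $y\in Y$ admits $r(z)>0$ such that*

$$\|x'-x\|\le L\|y'-y\|\qquad\forall(y',x')\in\Gamma\cap B(z,r(z)). \tag{3.1}$$

*Then there is an $\ell$-Lipschitz $E$ such that $\Gamma\subseteq\operatorname{Gph}E$ and $E(y)$ is finite for all $y\in Y$.*

*Proof.* We may assume $\Gamma\neq\emptyset$. Choose $K>1$ with $L+(1+3L)/\ln K\le\ell$. Put

$$\rho_j=\rho_0(K+1)^{-j},\qquad R_j=((1+L)K+1)\rho_j\qquad(j\ge0),$$

with $\rho_0$ so large that $\rho_1>\operatorname{diam}\Gamma$. Let $P_j\subseteq\Gamma$ be finite with $\Gamma\subseteq P_j+\rho_{j+1}\mathbb B$, where $P_0$ is a singleton. For $j\ge1$ and $a=(y_a,x_a)\in P_j$, fix $\hat a\in P_{j-1}$ with $\|a-\hat a\|\le\rho_j$.

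For $a\in P_j$ consider the set

$$\{a\}\cup\{z=(y,x)\in\Gamma\mid y\in Y,\ \|z-a\|\le R_j,\ r(z)\ge2R_j\}.$$

Its diameter is at most $2R_j$, so any two of its points satisfy the inequality in (3.1). By Kirszbraun's theorem [6, 2.10.43], it lies in the graph of an $L$-Lipschitz function $\varphi_{j,a}:\mathbb R^p\to\mathbb R^k$.

Write $s=\|y-y_a\|$. Let $\theta_{j,a}(y)$ be $1$ for $s\le\rho_j$, $1-\ln(s/\rho_j)/\ln K$ for $\rho_j\le s\le K\rho_j$, and $0$ otherwise. Define

$$\psi_{0,a}=\varphi_{0,a},\qquad \psi_{j,a}=\psi_{j-1,\hat a}+\theta_{j,a}(\varphi_{j,a}-\varphi_{j-1,\hat a}). \tag{3.2}$$

We show by induction that $\psi_{j,a}$ is $\ell$-Lipschitz and equals $\varphi_{j,a}$ on $B(y_a,\rho_j)$. Outside $B(y_a,K\rho_j)$ it equals $\psi_{j-1,\hat a}$. This ball lies in $B(y_{\hat a},\rho_{j-1})$, so on it

$$\psi_{j,a}=\theta_{j,a}\varphi_{j,a}+(1-\theta_{j,a})\varphi_{j-1,\hat a}.$$

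For $\rho_j<s<K\rho_j$ we have $\|\nabla\theta_{j,a}(y)\|=1/(s\ln K)$ and

$$\|\varphi_{j,a}(y)-\varphi_{j-1,\hat a}(y)\|\le Ls+\rho_j+L(s+\rho_j)\le(1+3L)s.$$

Hence the locally Lipschitz function $\psi_{j,a}$ has derivative of norm at most $\ell$ almost everywhere. This completes the induction.

Let $E(y)$ be the closure of $\{\psi_{j,a}(y)\mid j\ge0,\ a\in P_j\}$. Since $\psi_{j,a}(y_a)=x_a$, the values of $E$ are bounded, and $E$ is $\ell$-Lipschitz. Its graph is closed and contains every $P_j$, hence $\Gamma$.

Now fix $y\in Y$. The fiber $\Gamma_y=\Gamma\cap(\{y\}\times\mathbb R^k)$ is compact and, by (3.1), discrete. It is therefore finite. By compactness, each point of $\Gamma$ whose first component is close enough to $y$ lies in $B(z,r(z))$ for some $z\in\Gamma_y$. Thus, for all large $j$ and all $a\in P_j$ with $\theta_{j,a}(y)>0$, there is $z=(y,x)\in\Gamma_y$ with

$$\|z-a\|\le(1+L)K\rho_j,\qquad\|z-\hat a\|\le R_j\le R_{j-1},\qquad r(z)\ge2R_{j-1}.$$

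It follows that $\varphi_{j,a}(y)=x=\varphi_{j-1,\hat a}(y)$. By (3.2), $\psi_{j,a}(y)=\psi_{j-1,\hat a}(y)$ for all large $j$ and all $a\in P_j$. So $E(y)$ is finite. $\square$

The best constant in our main theorem is

$$\lambda=\inf\big\{\ell>0\ \big|\ \|u\|\le\ell\|v\|\ \text{ or }\ \|y^*\|\le\ell\|x^*\|\quad\forall(v,u,y^*,x^*)\in\Pi^Y_M(\bar z)\big\}.$$

Its reciprocal is a limiting version of the constant $\operatorname{rg}$ of [4].

THEOREM 3.2. *Let $M:\mathbb R^p\rightrightarrows\mathbb R^k$ have closed graph, $\bar z=(\bar y,\bar x)\in\operatorname{Gph}M$, and $\bar y\in Y\subseteq\mathbb R^p$. The following are equivalent.*

(a) *If $(0,u,y^*,0)\in\Pi^Y_M(\bar z)$, then $u=0$ or $y^*=0$.*

(b) *There is a Lipschitz multifunction $E$, with $E(y)$ finite for all $y\in Y$, such that $M\cup E$ has the Aubin property around $\bar z$.*

(c) *There are $\gamma>0$ and a neighborhood $W$ of $\bar z$ such that $M_h$ is calm at $(y+h(x),x)$ for every $\gamma$-Lipschitz $h$ and every $(y,x)\in W\cap\operatorname{Gph}M$ with $y\in Y$.*

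*Moreover, $\lambda$ is the infimum of all $\ell$ for which (b) holds with $E$ being $\ell$-Lipschitz and $\operatorname{lip}(M\cup E)(\bar z)\le\ell$. For each $\ell>\lambda$ there is $W$ such that (c) holds for all $\gamma<1/\ell$, with calmness moduli at most $\ell/(1-\gamma\ell)$.*

*Proof.* If (a) fails, then $\lambda=\infty$. Conversely, if $\lambda=\infty$, then $\Pi^Y_M(\bar z)$ contains elements with $\|u\|=\|y^*\|=1$ and arbitrarily small $v$ and $x^*$. Since this set is closed, (a) fails. So (a) means $\lambda<\infty$.

*Step 1: construction of $E$.* Let $\lambda<L<\ell$, and let $W$ be a closed ball centered at $\bar z$. Put

$$\Gamma_0=\{z\in W\cap\operatorname{Gph}M\mid\exists(y^*,x^*)\in\hat N_{\operatorname{Gph}M}(z):\ \|y^*\|>L\|x^*\|\},\qquad\Gamma=\operatorname{cl}\Gamma_0.$$

We claim that $\Gamma$ satisfies the hypothesis of Proposition 3.1 if $W$ is small. Suppose that the hypothesis fails at $z=(y,x)\in\Gamma$ with $y\in Y$. Then there are $(y_n,x_n)\to z$ in $\Gamma$ with $\|x_n-x\|>L\|y_n-y\|$. The inequality is strict, so these points can be taken in $\Gamma_0$. Normalizing their differences from $z$ and their normals, we obtain $(v,u,y^*,x^*)\in\Pi_{\operatorname{Gph}M}(z)$ with

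$$\|(v,u)\|=\|(y^*,x^*)\|=1,\qquad\|u\|\ge L\|v\|,\qquad\|y^*\|\ge L\|x^*\|.$$

If this happened for arbitrarily small $W$, then $\Pi^Y_M(\bar z)$ would contain such an element, contradicting $\lambda<L$.

Take $E$ from Proposition 3.1. Let $(y^*,x^*)$ be a Fréchet normal to $\operatorname{Gph}(M\cup E)$ at a point $z\in\operatorname{int}W$. If $z\in\operatorname{Gph}E$, it is also a Fréchet normal to $\operatorname{Gph}E$, and (F1) gives $\|y^*\|\le\ell\|x^*\|$. Otherwise it is a Fréchet normal to $\operatorname{Gph}M$ at a point outside $\Gamma_0$, and $\|y^*\|\le L\|x^*\|$. By (F1), $\operatorname{lip}(M\cup E)(\bar z)\le\ell$.

*Step 2: optimality of $\lambda$.* Let $E$ be $\ell$-Lipschitz with finite values on $Y$, and let $\operatorname{lip}(M\cup E)(\bar z)\le\ell<\ell'$. On some open neighborhood $W$ of $\bar z$, all normals to $\operatorname{Gph}(M\cup E)$ satisfy $\|y^*\|\le\ell'\|x^*\|$.

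Let $(v,u,y^*,x^*)\in\Pi_{\operatorname{Gph}M}(y,x)$, where $(y,x)\in W$, $y\in Y$, and $\|y^*\|>\ell'\|x^*\|$. Let $(y_n,x_n)\to(y,x)$ be the points generating this element. Off the closed set $\operatorname{Gph}E$, the graphs of $M$ and $M\cup E$ coincide locally. Hence $x_n\in E(y_n)$ for large $n$, and $x\in E(y)$. Since $E(y)$ is finite,

$$\|x_n-x\|=d(x_n,E(y))\le\ell\|y_n-y\|$$

for large $n$. Thus $\|u\|\le\ell\|v\|$. The alternative in the definition of $\lambda$ therefore holds with $\ell'$ at all these points, and it passes to the outer limit. This gives $\lambda\le\ell$. We have proved (a)$\Leftrightarrow$(b) and the formula for the best constant.

*Step 3: (a) implies (c).* Let $\ell>\lambda$. By Step 1, applied with a slightly smaller constant, there is an $\ell$-Lipschitz $E$, finite on $Y$, with $\operatorname{lip}(M\cup E)\le\ell$ at all graph points in a neighborhood $W$ of $\bar z$. Take $h$ and $(y,x)$ as in (c), with $\gamma\ell<1$, and put $y_0=y+h(x)$. By (F2),

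$$\operatorname{lip}(M_h\cup E_h)(y_0,x)\le\ell/(1-\gamma\ell).$$

If $x'\in E_h(y_0)$, then $x'\in E(y+h(x)-h(x'))$, so $d(x',E(y))\le\gamma\ell\|x'-x\|$. On the other hand, $E(y)$ is finite, so $d(x',E(y))\ge\|x'-x\|$ for $x'$ near $x$. Hence $E_h(y_0)$ has no point near $x$ other than possibly $x$. Now (2.1) gives the assertion.

*Step 4: (c) implies (a).* If (a) fails, there are $(y_n,x_n)\to\bar z$ with $y_n\in Y$ and $(v_n,u_n,y_n^*,x_n^*)\in\Pi_{\operatorname{Gph}M}(y_n,x_n)$ such that $\|u_n\|=\|y_n^*\|=1$ and $\|v_n\|+\|x_n^*\|\to0$. By (F3), (c) fails. $\square$

REMARK 3.3. For $Y=\{\bar y\}$, condition (a) is equivalent to (1.4). It clearly implies (1.4). Conversely, suppose that a violation of (a) is generated at points $(\bar y,x_n)$. If $x_n=\bar x$ infinitely often, it belongs to the closed set $\Pi_{\operatorname{Gph}M}(\bar z)$. Otherwise $(y^*,0)\in N_{\operatorname{Gph}M}(\bar z;(0,u'))$ for an accumulation point $u'$ of $(x_n-\bar x)/\|x_n-\bar x\|$. In both cases (1.4) fails.

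We return to (1.2). Along with $M$ we consider the mapping

$$\hat M(y,w)=S(y)\cap(C-w)$$

at the point $(\bar y,0,\bar x)$. It allows the set $C$ to be shifted.

THEOREM 3.4. *In (1.2), let $\operatorname{Gph}S$ and $C$ be closed, and let $\bar z\in\operatorname{Gph}M$. Assume that*

$$(0,u,y^*,x^*)\in\Pi^\sharp_{\operatorname{Gph}S}(\bar z),\quad(u,-x^*)\in\Pi^\sharp_C(\bar x),\quad u\ne0\ \Longrightarrow\ (y^*,x^*)=0. \tag{3.3}$$

*Then $M$ and $\hat M$ have properties (a)–(c), with $Y$ the whole parameter space. If $C$ is convex or semialgebraic, (3.3) is also necessary for $\hat M$ to have them.*

*Proof.* The isomorphism $(y,w,x)\mapsto(y,x,x+w)$ maps $\operatorname{Gph}\hat M$ onto $\operatorname{Gph}S\times C$. Hence

$$\hat N_{\operatorname{Gph}\hat M}(y,w,x)=\{(y^*,\xi,x^*+\xi)\mid(y^*,x^*)\in\hat N_{\operatorname{Gph}S}(y,x),\ \xi\in\hat N_C(x+w)\}.$$

So each element of $\Pi_{\operatorname{Gph}\hat M}(y,w,x)$ has the form

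$$\big((v,\omega,u),(y^*,\xi,x^*+\xi)\big),\quad(v,u,y^*,x^*)\in\Pi_{\operatorname{Gph}S}(y,x),\quad(u+\omega,\xi)\in\Pi_C(x+w). \tag{3.4}$$

A violation of (a) for $\hat M$ is a limit of such elements with $v=0$, $\omega=0$, $u\neq0$, $\xi=-x^*$, and $(y^*,\xi)\ne0$. This is excluded by (3.3). Thus $\hat M$ satisfies (b), and setting $w=0$ gives (b) for $M$.

For the converse, we first show that each $(u,\xi)\in\Pi_C(c)$ can be generated along any prescribed sequence $t_n\downarrow0$. This property is called directional regularity in [20].

If $C$ is convex, then $u$ is tangent and $\xi$ is normal to $C$ at $c$, and $\langle\xi,u\rangle=0$. So $u$ is the projection of $u+\xi$ onto the tangent cone. The projections $u_n$ of $u+\xi$ onto $(C-c)/t_n$ therefore tend to $u$, and $u+\xi-u_n\in N_C(c+t_nu_n)$. If $C$ is semialgebraic, apply the curve selection lemma [3] to

$$\{(t,u',\xi')\mid t>0,\ \xi'\in\hat N_C(c+tu')\}$$

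at $(0,u,\xi)$. Along the resulting curve, $t$ takes all small positive values.

In both cases, every element described in (3.4) therefore belongs to $\Pi_{\operatorname{Gph}\hat M}(y,w,x)$. Suppose that (3.3) is violated by limits of

$$(v_n,u_n,y_n^*,x_n^*)\in\Pi_{\operatorname{Gph}S}(y_n,x_n),\qquad(u_n',\xi_n)\in\Pi_C(c_n).$$

Using (3.4) with $w_n=c_n-x_n\to0$ and $\omega_n=u_n'-u_n\to0$, we obtain a violation of (a) for $\hat M$. $\square$

Under the assumptions of [11], a single constant point can serve as $E$.

COROLLARY 3.5. *In (1.2), let $\operatorname{Gph}S$ and $C$ be closed and $\bar z\in\operatorname{Gph}M$. Let $C$ be Clarke regular and semismooth at $\bar x$, and assume (1.3). Then (3.3) holds, the number*

$$\beta=\inf\{\|x^*+\xi\|\mid x^*\in D^*S^{-1}(\bar x,\bar y)(y^*),\ \|y^*\|=1,\ \xi\in\operatorname{bd}N_C(\bar x)\}$$

*is positive, and*

$$\operatorname{lip}(M\cup\{\bar x\})(\bar z)\le1/\beta.$$

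*In particular, $M$ is calm at all graph points near $\bar z$, with bounded modulus.*

*Proof.* Let $(u,\xi)\in\Pi^\sharp_C(\bar x)$ with $u\neq0$. A pair in $\Pi_C(c)$ with nonzero direction is generated at points different from $c$ and arbitrarily close to it. So $\xi$ is a limit of normals at points of $C\setminus\{\bar x\}$ tending to $\bar x$. By (F4), $\xi\in\operatorname{bd}N_C(\bar x)$. Hence (1.3) implies (3.3).

By (F4), (1.3), and normalization, the cones $N_{\operatorname{Gph}S}(y,x)$ and $\{0\}\times(-N_C(x))$ meet only at the origin when $(y,x)\in\operatorname{Gph}M$ is near $\bar z$ and $x\ne\bar x$. At these points the intersection rule [18, Theorem 6.42] gives

$$N_{\operatorname{Gph}M}(y,x)\subseteq N_{\operatorname{Gph}S}(y,x)+\big(\{0\}\times N_C(x)\big). \tag{3.5}$$

Let $(y^*,\eta)$, with $\|y^*\|=1$, be a limiting normal to $\operatorname{Gph}(M\cup\{\bar x\})$ at $\bar z$. Fréchet normals at points of $\mathbb R^p\times\{\bar x\}$ have zero first component. So $(y^*,\eta)$ is a limit of vectors $(y_n^*,x_n^*+\xi_n)$, decomposed as in (3.5), at points with $x_n\ne\bar x$.

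If $(\xi_n)$ were unbounded, division by $\|\xi_n\|$ would produce a unit vector $\xi\in\operatorname{bd}N_C(\bar x)$ with $(0,-\xi)\in N_{\operatorname{Gph}S}(\bar z)$. This contradicts (1.3). Therefore $\eta=x^*+\xi$ with $(y^*,x^*)\in N_{\operatorname{Gph}S}(\bar z)$ and $\xi\in\operatorname{bd}N_C(\bar x)$, and so $\|\eta\|\ge\beta$.

The same boundedness argument shows that $\beta$ is attained if it is finite. Hence $\beta>0$ by (1.3). Now apply (F1) and (2.1). $\square$

The next example shows that (3.3) is strictly weaker than (1.3), and that the added point may have to move.

EXAMPLE 3.6. Let $p=k=3$, $\bar z=0$, $C=\{x\mid x_3\ge|x_1|\}$, and $S=S_1\cup S_2$, where

$$S_1(y)=\{x\mid x_3+|x_2-y_1|\le y_2\},\qquad S_2(y)=\{x\mid x_2\le y_3\}.$$

The set $M(0)=C\cap\{x_2\le0\}$ has no isolated points. For $t>0$, the point $(0,t,0)\in M(t,0,0)$ is at distance $t$ from $M(t,-t^2,0)=M(0)$. So neither $M$ nor $M\cup\{0\}$ has the Aubin property, and (1.3) fails by Corollary 3.5.

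To verify (3.3), note that $\Pi^\sharp$ of a finite union is contained in the union of the corresponding sets for the pieces. For a cone $\{z\mid\langle a_i,z\rangle\le0\ \forall i\}$ with finitely many $a_i$, the elements of $\Pi^\sharp$ have the form $(\zeta,\sum\alpha_ia_i)$ with $\alpha_i\ge0$ and $\alpha_i\langle a_i,\zeta\rangle=0$. Normals to $C$ are

$$\xi=(\mu_+-\mu_-,\,0,\,-\mu_+-\mu_-).$$

For $S_2$ we have $x^*=(0,\alpha,0)$, so $x^*=-\xi$ forces $\alpha=0$. For $S_1$ we have $x^*=(0,\alpha_+-\alpha_-,\alpha_++\alpha_-)$, so $x^*=-\xi$ forces all four multipliers to be equal. If they are positive, then $u_3\pm u_2=0$ and $u_3\pm u_1=0$, whence $u=0$. Thus (3.3) holds.

One may take $E(y)=\{(0,y_1,0)\}$. By (c), calmness persists under all small Lipschitz perturbations, although these need not be polyhedral.

EXAMPLE 3.7. Let $M(y)=\{x\in\mathbb R\mid|x|\le y_1,\ x^2\le y_2\}$. Its graph has no tangent $(0,u)$ with $u\neq0$ at the origin, so (1.4) holds there. Yet $M$ is not calm at $((t,0),0)$ for any $t>0$. The conclusions of Theorem 3.4 and Corollary 3.5 therefore do not follow from (1.4).

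We now drop robustness. This requires a second extension result, in which the given values may be infinite and Lipschitz selections are not available.

PROPOSITION 3.8. *Let $\Sigma:\mathbb R^p\rightrightarrows\mathbb R^k$ have nonempty compact graph, $Y\subseteq\mathbb R^p$, and $L>0$. Suppose that for each $y\in Y$,*

$$\Sigma(y')\subseteq\Sigma(y)+L\|y'-y\|\mathbb B\quad\text{for all }y'\text{ near }y. \tag{3.6}$$

*Then there is a $400L$-Lipschitz $E\supseteq\Sigma$ such that $E(y)\setminus\Sigma(y)$ is finite for all $y\in Y$.*

*Proof.* By scaling, let $L=1$. For $j\ge0$ put $\delta_j=2^{-j}$, and choose a locally finite set $A_j$ with $A_j+\delta_j\mathbb B=\mathbb R^p$. A *node* is a pair $(j,a)$ with $a\in A_j$. For each node choose a finite, possibly empty, set $P_{j,a}$ with

$$P_{j,a}\subseteq\Sigma(B(a,11\delta_j))\subseteq P_{j,a}+\delta_j\mathbb B.$$

The set $P_*=\bigcup_{a\in A_0}P_{0,a}$ is finite, and $\Sigma(\mathbb R^p)\subseteq P_*+\mathbb B$.

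Let $G_i$ be the set of all $y\in\mathbb R^p$ for which the inclusion (3.6) holds whenever $\|y'-y\|<15\delta_i$. These sets increase with $i$ and cover $Y$. They are closed because $\operatorname{Gph}\Sigma$ is compact. Call a node $(j,a)$ *active*, with index $i\le j$, if

$$d(a,G_i)\ge4\delta_j,\quad\text{and either } i=j \text{ or } d(a,G_i)\le11\delta_j.$$

*Step 1: covering by active nodes.* Let $i\le j$ and $\rho=d(y,G_i)>0$. Suppose that $i=j$ or $\rho\le10\delta_j$. We claim that there is an active node $(m,b)$ with

$$\|y-b\|\le\delta_m,\qquad\min\{\delta_j,\rho/10\}\le\delta_m\le\delta_j,\qquad\Sigma(B(y,10\delta_j))\subseteq P_{m,b}+16\delta_j\mathbb B. \tag{3.7}$$

If $\rho\ge5\delta_j$, take $m=j$. Otherwise take $m>j$ with $5\delta_m\le\rho<10\delta_m$. In both cases choose $b\in A_m$ within $\delta_m$ of $y$. Then $(m,b)$ is active with index $i$.

In the first case, the inclusion follows from $B(y,10\delta_j)\subseteq B(b,11\delta_j)$. In the second, let $y_0\in G_i$ be nearest to $y$. Then $\|y_0-b\|<11\delta_m$, and each point of $B(y,10\delta_j)$ is at distance less than $15\delta_j\le15\delta_i$ from $y_0$. Hence

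$$\Sigma(B(y,10\delta_j))\subseteq\Sigma(y_0)+15\delta_j\mathbb B\subseteq P_{m,b}+16\delta_j\mathbb B.$$

*Step 2: definition of $E$.* For an active node $(m,b)$, let $Q_{m,b}$ consist of the points $c$ with $d(c,P_{m,b})\le320\delta_m$ that belong to some $P_{j,a}$ with

$$\delta_m/2\le\delta_j\le10\delta_m,\qquad\|a-b\|\le31\delta_m.$$

This set is finite and contains $P_{m,b}$. For $c\in Q_{m,b}$, choose a nearest point $c'\in P_{m,b}$ and put

$$e_{m,b,c}(y)=c'+\min\{1,\max\{0,\,2-\|y-b\|/\delta_m\}\}\,(c-c').$$

This function is $320$-Lipschitz. Define

$$E_0(y)=\Sigma(y)\cup P_*\cup\{e_{m,b,c}(y)\mid(m,b)\text{ active},\ \|y-b\|\le2\delta_m,\ c\in Q_{m,b}\},$$

and $E(y)=\operatorname{cl}E_0(y)$. These sets are nonempty and bounded. Note that $Q_{m,b}\subseteq E_0(y)$ whenever $(m,b)$ is active and $\|y-b\|\le\delta_m$.

*Step 3: two inclusions.* First,

$$\Sigma(B(y,t))\subseteq E_0(y)+4t\mathbb B\qquad\forall y\in\mathbb R^p,\ \forall t>0. \tag{3.8}$$

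For $t>10$, use $P_*$. Otherwise choose $j$ with $t\le10\delta_j<2t$. If $y\in G_j$, use the definition of $G_j$. If $y\notin G_j$, use (3.7) with $i=j$.

Second,

$$P_{j,a}\subseteq E_0(y)\qquad\text{if }(j,a)\text{ is active and }\|y-a\|\le3\delta_j. \tag{3.9}$$

This is clear for $j=0$. For $j\ge1$, let $i$ be an index of the node and put $i'=\min\{i,j-1\}$. Then $d(y,G_{i'})\ge d(y,G_i)\ge\delta_j$. Moreover, either $i'=j-1$ or $d(y,G_{i'})\le14\delta_j\le10\delta_{j-1}$. Step 1, applied to $i'$ and $j-1$, gives an active node $(m,b)$ with $\|y-b\|\le\delta_m$, $\delta_j/10\le\delta_m\le2\delta_j$, and

$$P_{j,a}\subseteq\Sigma(B(y,14\delta_j))\subseteq P_{m,b}+32\delta_j\mathbb B.$$

Since $\|a-b\|\le31\delta_m$, we obtain $P_{j,a}\subseteq Q_{m,b}\subseteq E_0(y)$.

*Step 4: the Lipschitz estimate.* Let $x\in E_0(y)$ and $t=\|y'-y\|>0$. If $x\in\Sigma(y)\cup P_*$, then $d(x,E_0(y'))\le4t$ by (3.8). So let $x=e_{m,b,c}(y)$ with $(m,b)$ active and $\|y-b\|\le2\delta_m$.

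If $t\le\delta_m$, then $e_{m,b,c}(y')\in E_0(y')$. This holds by definition when $\|y'-b\|\le2\delta_m$. Otherwise $e_{m,b,c}(y')=c'$, and (3.9) applies. Thus $d(x,E_0(y'))\le320t$.

If $t>\delta_m$, then $\|x-c'\|\le320t$ and $c'\in\Sigma(B(y',14t))$. By (3.8), $d(x,E_0(y'))\le376t$. Hence $E$ is $400$-Lipschitz.

*Step 5: finiteness.* Let $y\in Y$, and let $n$ be the least index with $y\in G_n$. Suppose that $(m,b)$ is active with index $i$ and $\|y-b\|\le2\delta_m$. Then $d(y,G_i)\ge2\delta_m$, so $i<n$. Moreover, either $m=i<n$ or

$$13\delta_m\ge d(y,G_i)\ge d(y,G_{n-1})>0.$$

Only finitely many nodes meet these conditions. So $E_0(y)\setminus\Sigma(y)$ is finite, and $E(y)=E_0(y)$. $\square$

THEOREM 3.9. *Let $M$, $\bar z$, and $Y$ be as in Theorem 3.2. Let $\kappa$ be the upper limit of $\operatorname{clm}M(y,x)$ as $(y,x)\to\bar z$ in $\operatorname{Gph}M$ with $y\in Y$, constant sequences included. Then $\kappa<\infty$ if and only if there is a closed-graph multifunction $Z\supseteq M$ such that $Z$ has the Aubin property around $\bar z$ and $Z(y)\setminus M(y)$ is finite for all $y\in Y$. The infimum of $\operatorname{lip}Z(\bar z)$ over all such $Z$ lies in $[\kappa,400\kappa]$.*

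*Proof.* For any such $Z$, (2.1) gives $\kappa\le\operatorname{lip}Z(\bar z)$.

Conversely, let $L>\kappa$. Choose $V=B(\bar y,2\varepsilon)$ and $U=B(\bar x,2\varepsilon)$ such that $\operatorname{clm}M(y,x)<L$ at all graph points in $(V\cap Y)\times U$. Put $\Sigma(y)=(M(y)\cap U)\cup\operatorname{bd}U$ for $y\in V$, and $\Sigma(y)=\emptyset$ otherwise.

For $y\notin V$, (3.6) is trivial. If it failed at some $y\in V\cap Y$, there would be $y_n\to y$ and $x_n\in M(y_n)\cap U$ with

$$L\|y_n-y\|<d(x_n,\Sigma(y))\le d(x_n,M(y)).$$

The last inequality holds because a segment from $x_n$ to a point outside $U$ meets $\operatorname{bd}U$. At an accumulation point $x\in M(y)\cap U$ of $(x_n)$, we would get $\operatorname{clm}M(y,x)\ge L$, a contradiction.

Take $E$ from Proposition 3.8 and set $Z(y)=M(y)\cup(E(y)\cap B(\bar x,\varepsilon))$. Then $Z$ has closed graph, and $Z(y)\setminus M(y)\subseteq E(y)\setminus\Sigma(y)$. The graphs of $Z$ and $E$ coincide near $\bar z$, so $\operatorname{lip}Z(\bar z)\le400L$. $\square$

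REMARK 3.10. Theorem 3.9 is a structural characterization, not a point-based test. It strengthens the conclusion of every criterion that yields calmness with locally bounded modulus, such as Robinson's theorem on polyhedral mappings [17].

It differs from Theorem 3.2 in that the added points need not form a Lipschitz multifunction on their own. For instance, let $M(y)=\mathbb R$ for $y\ge0$ and $M(y)=\emptyset$ for $y<0$. With $Y=\mathbb R$ and $\bar z=0$ one has $\kappa=0$, while (a) fails.

## 4. Applications

**4.1. Systems of equations.** For two or more equations, the boundary condition gives the Aubin property of $M$ itself, provided that $\bar x$ is not isolated in $C$.

PROPOSITION 4.1. *Let $M(y)=\{x\in C\mid g(x)=y\}$, where $g:\mathbb R^k\to\mathbb R^p$ is locally Lipschitz and $p\ge2$. Let the closed set $C$ be Clarke regular and semismooth at a nonisolated point $\bar x$, and put $\bar y=g(\bar x)$. Suppose that the limiting subdifferential satisfies*

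$$\partial\langle y^*,g\rangle(\bar x)\cap-\operatorname{bd}N_C(\bar x)=\emptyset\qquad\forall y^*\ne0.$$

*Then $M$ has the Aubin property around $(\bar y,\bar x)$.*

*Proof.* The assumption is (1.3) for $S=g^{-1}$. By Corollary 3.5, $M\cup\{\bar x\}$ satisfies (1.1) with some $\ell$, with $\mathcal U=B(\bar x,2r)$, and with an open ball $\mathcal V$ of diameter at most $r/\ell$. Let $y,y'\in\mathcal V$ and $x\in M(y)\cap B(\bar x,r)$.

Assume first that $x\neq\bar x$ and that $y_t=y+t(y'-y)\ne\bar y$ for all $t\in(0,1]$. Let $t$ be the largest number in $[0,1]$ for which some $x_t\in M(y_t)$ satisfies $\|x_t-x\|\le\ell t\|y'-y\|$. It exists because the graph is closed. We have $x_t\in\mathcal U$ and $x_t\ne\bar x$.

If $t<1$, then for $s>t$ close to $t$, (1.1) gives a point of $M(y_s)\cup\{\bar x\}$ within $\ell(s-t)\|y'-y\|$ of $x_t$. This point is not $\bar x$, which contradicts maximality. So $d(x,M(y'))\le\ell\|y'-y\|$.

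The excluded points $y'$ lie in a line. Since $p\ge2$ and the graph is closed, the estimate extends to them. Finally, the case $x=\bar x$ follows by applying the estimate to $x_n\in M(g(x_n))$, where $x_n\to\bar x$ in $C\setminus\{\bar x\}$. $\square$

**4.2. Connected values.** If the values of $M$ are connected, for example when $C$ and all $S(y)$ are convex, the boundary condition gives the Aubin property relative to the local domain.

PROPOSITION 4.2. *Under the assumptions of Corollary 3.5, let all sets $M(y)$ be connected, and let $\ell>1/\beta$. Then there are neighborhoods $\mathcal V$ of $\bar y$ and $\mathcal U$ of $\bar x$ such that*

$$d(x,M(y'))\le4\ell\|y-y'\|$$

*whenever $y,y'\in\mathcal V$, $x\in M(y)\cap\mathcal U$, and $M(y')\cap\mathcal U\ne\emptyset$.*

*Proof.* Take $\mathcal V$ and a ball $\mathcal U$ centered at $\bar x$ on which $M\cup\{\bar x\}$ satisfies (1.1). Put $\delta=\ell\|y-y'\|>0$. Each point of $M(y)\cap\mathcal U$ farther than $\delta$ from $\bar x$ is within $\delta$ of $M(y')$, and the same holds with $y$ and $y'$ interchanged. So we may assume $\|x-\bar x\|\le\delta$.

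Choose $\tilde x\in M(y')\cap\mathcal U$. If $\|\tilde x-\bar x\|\le3\delta$, we are done. Otherwise $M(y)$ contains a point within $\delta$ of $\tilde x$, and this point is farther than $2\delta$ from $\bar x$. By connectedness, $M(y)$ contains a point $x'$ with $\|x'-\bar x\|=2\delta$. Then $x'\in\mathcal U$, and

$$d(x,M(y'))\le\|x-x'\|+\delta\le4\delta.\qquad\square$$

**4.3. Semialgebraic data.** In general, the cardinality of $E(y)$ in Theorem 3.2 cannot be bounded. The mapping with graph

$$\{0\}\cup\{(1/n,j/n^2)\mid1\le j\le n\}$$

satisfies (a) at the origin with $Y=\mathbb R$, and $\operatorname{Gph}E$ must contain all its isolated points near the origin. For semialgebraic mappings this cannot happen.

PROPOSITION 4.3. *Let $\operatorname{Gph}M$ be closed and semialgebraic, and let $Y=\mathbb R^p$. Then (a)–(c) hold if and only if there are finitely many Lipschitz functions $\varphi_1,\dots,\varphi_N:\mathbb R^p\to\mathbb R^k$ such that*

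$$y\mapsto M(y)\cup\{\varphi_1(y),\dots,\varphi_N(y)\}$$

*has the Aubin property around $\bar z$.*

*Proof.* The stated property implies (b). Conversely, assume (a). The compact set $\Gamma$ from Step 1 of the proof of Theorem 3.2 is semialgebraic, and by (3.1) its fibers are finite. By cell decomposition [3], it is a finite union of graphs of continuous functions on bounded semialgebraic sets.

By Kurdyka's theorem [16], each of these domains splits into finitely many pieces with the following property: any two points of a piece are joined within it by an arc of length at most a constant $c$ times their distance. By (3.1) and continuity, our functions have pointwise Lipschitz constant at most $L$. Hence they are $cL$-Lipschitz on each piece.

Extend them to $\mathbb R^p$ by Kirszbraun's theorem, and let $E(y)$ be the set of their values at $y$. If $\Gamma=\emptyset$, use one constant function. Then $E$ is Lipschitz and $\Gamma\subseteq\operatorname{Gph}E$. The last paragraph of Step 1 shows that $M\cup E$ has the Aubin property. $\square$

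## References

[1] K. Bai, J. J. Ye, and J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim., 29 (2019), pp. 2625–2649.

[2] M. Benko, M. Červinka, and T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, Set-Valued Var. Anal., 30 (2022), pp. 143–177.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, and J. V. Outrata, *The radius of metric subregularity*, Set-Valued Var. Anal., 28 (2020), pp. 451–473.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[6] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[7] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

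[8] H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal., 21 (2013), pp. 151–176.

[9] H. Gfrerer and J. V. Outrata, *On Lipschitzian properties of implicit multifunctions*, SIAM J. Optim., 26 (2016), pp. 2160–2189.

[10] H. Gfrerer and J. V. Outrata, *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives*, J. Math. Anal. Appl., 508 (2022), 125895.

[11] R. Henrion, A. Jourani, and J. Outrata, *On the calmness of a class of multifunctions*, SIAM J. Optim., 13 (2002), pp. 603–618.

[12] R. Henrion and J. Outrata, *A subdifferential condition for calmness of multifunctions*, J. Math. Anal. Appl., 258 (2001), pp. 110–130.

[13] A. D. Ioffe, *Regularity on a fixed set*, SIAM J. Optim., 21 (2011), pp. 1345–1370.

[14] A. D. Ioffe and J. V. Outrata, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal., 16 (2008), pp. 199–227.

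[15] A. Y. Kruger, *Error bounds and metric subregularity*, Optimization, 64 (2015), pp. 49–79.

[16] K. Kurdyka, *On a subanalytic stratification satisfying a Whitney property with exponent 1*, in Real Algebraic Geometry (Rennes, 1991), Lecture Notes in Math. 1524, Springer, Berlin, 1992, pp. 316–322.

[17] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14 (1981), pp. 206–214.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

[20] J. J. Ye and J. Zhou, *Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems*, Math. Program., 171 (2018), pp. 361–395.
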